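\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hD}{\widehat{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Upper Bounds on Classical and Quantum Relative Entropies in Terms of
the Trace Distance and the Two Smallest Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative entropy is bounded in terms of the trace distance, the smallest
likelihood ratio, and the two smallest eigenvalues of a positive definite
reference state. The bound holds in finite dimension for every quantum
relative entropy that satisfies data processing, and it is strictly below the
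finite-alphabet bound of Sason and Verd\'u except at one parameter point. Its
form involving only the smallest eigenvalue is attained by the
Belavkin--Staszewski relative entropy, except possibly in an explicit interval
of large distances. The bound yields the best constant in the quadratic reverse
Pinsker inequality for each fixed reference, classical or quantum, and it
extends to R\'enyi divergences of every finite positive order. For
distributions whose reference has minimal mass at most $1/3$, the exact maximum
of the relative entropy is found at all distances.
\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability distributions on a finite set $\mathcal A$, with
$Q$ strictly positive. Their relative entropy and total variation distance,
\[
D(P\|Q)=\sum_{a}P(a)\log\frac{P(a)}{Q(a)},\qquad
|P-Q|=\sum_a|P(a)-Q(a)|,
\]
are related by Pinsker's inequality $D(P\|Q)\ge\frac12|P-Q|^2$ (logarithms are
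natural throughout). An inequality in the opposite direction needs further
information about the pair. Put
\begin{equation}\label{eq:par}
\delta=\tfrac12|P-Q|,\qquad q=\min_aQ(a),\qquad
\beta_2=\min_a\frac{P(a)}{Q(a)} .
\end{equation}
Sharpening the estimate $D(P\|Q)\le4\delta^2/q$ of Csisz\'ar and Talata
\cite{CT}, Sason and Verd\'u \cite[Theorem~1]{SV15} proved
\begin{equation}\label{eq:SV}
D(P\|Q)\le\log\Bigl(1+\frac{2\delta^2}{q}\Bigr)-2\beta_2\delta^2 .
\end{equation}
With $f(t)=t\log t$, $f(0)=0$ and $M=\max_aP(a)/Q(a)$, they also showed
\cite[Theorem~23]{SV16} that, for $P\ne Q$,
\begin{equation}\label{eq:Bin}
D(P\|Q)\le\delta\Bigl(\frac{f(M)}{M-1}+\frac{f(\beta_2)}{1-\beta_2}\Bigr).
\end{equation}
Binette \cite{Bin} proved that \eqref{eq:Bin} is optimal given
$(\delta,\beta_2,M)$. Since $M\le1+\delta/q$, it implies
\begin{equation}\label{eq:known}
D(P\|Q)\le(q+\delta)\log\Bigl(1+\frac\delta q\Bigr)
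+\frac{\delta\,\beta_2\log\beta_2}{1-\beta_2},
\end{equation}
which is the best earlier bound we know in the parameters \eqref{eq:par}.

Distributions are the diagonal case of density matrices. Let $\rho\ne\sigma$ be
$n\times n$ density matrices with $\sigma\succ0$. Denote the two smallest
eigenvalues of $\sigma$, counted with multiplicity, by $q\le q'$, and put
\[
\delta=\tfrac12\|\rho-\sigma\|_1,\qquad
\beta_2=\lambda_{\min}(\sigma^{-1/2}\rho\,\sigma^{-1/2}).
\]
A \emph{quantum relative entropy} is a functional that equals $D$ on commuting
pairs and does not increase under quantum channels. Matsumoto \cite{Mat} (see
also \cite[Theorems~1 and~2]{LBR}) showed that the largest one is that of
Belavkin and Staszewski \cite{BS},
\[
\hD(\rho\|\sigma)=\Tr\sigma f(\sigma^{-1/2}\rho\,\sigma^{-1/2}).
\]
An upper bound on $\hD$ therefore applies to all of them.

For Umegaki's relative entropy $\Tr\rho(\log\rho-\log\sigma)$, Audenaert and
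Eisert \cite{AE} gave sharp bounds in terms of $\delta$ and the smallest
eigenvalues of the two states, and Hirche and Tomamichel
\cite[Proposition~5.2]{HT} extended \eqref{eq:Bin}. For $\hD$, Lanier,
B\'eguinot and Rioul \cite[Theorem~4]{LBR} obtained \eqref{eq:Bin} under the
extra hypothesis $|\rho-\sigma|\preceq\rho+\sigma$, and continuity estimates
appear in \cite[Section~6.2.4]{BCGP} and \cite{CC}. For general pairs, $\hD$
can violate \eqref{eq:known} (Example~\ref{ex}).

Section~\ref{sec:main} strengthens \eqref{eq:SV} and proves the stronger
inequality for $\hD$, with no such hypothesis. It also finds the exact
classical maximum given \eqref{eq:par} for $q\le\frac13$, which is below
\eqref{eq:known} on an interval of large distances. Section~\ref{sec:app}
derives optimal bounds for a fixed reference, which improve on
\eqref{eq:known} at small distances even for distributions.
Section~\ref{sec:Renyi} treats R\'enyi divergences.

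\section{A Reverse Pinsker Inequality for All Quantum Relative Entropies}
\label{sec:main}

Call a number $v$ \emph{admissible} if $1-\beta_2\le v\le\min\{1,\delta/q\}$.
The choice $v=1-\beta_2$ is always admissible, because
$\rho-\sigma\succeq-\delta I\succeq-(\delta/q)\sigma$. For admissible $v$ we
have $\rho-\sigma=v(\omega-\sigma)$ with $\omega$ a density matrix. If $\Pi$
projects onto the positive part of $\rho-\sigma$, then
$\delta=v\Tr\Pi(\omega-\sigma)\le v(1-q)$. Thus
\begin{equation}\label{eq:range}
q\le\delta/v\le1-q .
\end{equation}
Given $(q,\delta,v)$, define for $b>0$
\begin{equation}\label{eq:B}
B(b)=\frac{q+b}{u+v}\bigl[v\,f(1+u)+u\,f(1-v)\bigr],\qquad
u=u(b)=\frac{\delta^2}{q\,b\,v}.
\end{equation}
For $v=1-\beta_2$, the right side of \eqref{eq:known} is $B(\delta/v)$.

\subsection{Main Result and Proof}

\begin{theorem}\label{thm:main}
(a) Let $\rho\ne\sigma$ be density matrices with $\sigma\succ0$, let $v$ be
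admissible, and put $b_0=\max\{q',\delta/v\}$. Then
\begin{align}
\hD(\rho\|\sigma)&\le\max\{B(b_0),\,B(1-q)\}\label{eq:main1}\\
&\le\max\{B(\delta/v),\,B(1-q)\}.\label{eq:main2}
\end{align}

(b) For $v=1-\beta_2$, the right side of \eqref{eq:main2} is strictly smaller
than that of \eqref{eq:SV}, except at $(q,\delta,\beta_2)=(\frac12,\frac12,0)$,
where both equal $\log2$.

(c) Let $q\in(0,\frac12]$, $v\in(0,1]$ and $\delta$ satisfy \eqref{eq:range}.
If $\delta/v\le1-2q$, or if $B(1-q)\ge B(\delta/v)$, then the right side of
\eqref{eq:main2} is attained by a pair of dimension at most three with
parameters $q$, $\delta$ and $\beta_2=1-v$.
\end{theorem}

The proof rests on two lemmas. For a real function $h$ with $h(0)=0$ and for
$x,y>0$, write
\[
h[x,y]=\frac1{x+y}\Bigl(\frac{h(x)}x+\frac{h(-y)}y\Bigr)
\]
for the second divided difference of $h$ at $-y,0,x$. The first lemma turns the
trace norm constraint into scalar inequalities. It combines the rank reduction
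argument of Barvinok and Pataki \cite{Bar,Pat} with a factorization, of
Wiener--Hopf type, of the secular function of a rank-one perturbation
\cite{Gol}.

\begin{lemma}\label{lem:dec}
Let $S\succeq I$ and $K\ne0$ be Hermitian, with $\Tr SK=0$ and
$\|S^{1/2}KS^{1/2}\|_1\le2$. List the positive eigenvalues of $K$ as $x_i$ and
the negative ones as $-y_j$, with multiplicity. For each real function $h$ with
$h(0)=0$, there are probability vectors $(p_i)$, $(p'_j)$ with $p_i\ge x_i$,
and numbers
\begin{equation}\label{eq:cij}
0<c_{ij}\le p'_j\bigl(p_i-(1-p_i)x_i+x_iy_j\bigr),
\end{equation}
such that
\begin{equation}\label{eq:dec}
\Tr SK^2=\sum_{i,j}c_{ij},\qquad
\Tr S\,h(K)=\sum_{i,j}c_{ij}\,h[x_i,y_j].
\end{equation}
\end{lemma}

\begin{proof}
Compressing $S$ to the range of $K$ changes neither the traces in the statement
nor the nonzero eigenvalues of $KS$, which are those of $S^{1/2}KS^{1/2}$. So
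we may assume that $K$ is invertible.

\emph{Reduction to rank one.} Let $Z=S^{-1/2}|S^{1/2}KS^{1/2}|S^{-1/2}$, so
that $Z\succeq\pm K$ and $\Tr SZ\le2$. Consider the set of $G\succeq0$ with
\[
\Tr(I+G)F=\Tr SF\qquad\text{for }F=K,\ K^2,\ h(K).
\]
It is convex, contains $S-I$, and is compact because $K^2\succ0$. Choose an
extreme point $G$ that minimizes $\Tr GZ$. Suppose that $G$ has rank $k\ge2$.
The Hermitian matrices supported on its range form a real space of dimension
$k^2>3$, so one of them, $N\ne0$, has $\Tr NF=0$ for all three $F$. Then
$G\pm\varepsilon N$ lies in the set for small $\varepsilon$, a contradiction.
Hence $G=ww^*$ for a vector $w$, possibly zero.

Put $S'=I+ww^*$ and $H=S'^{1/2}KS'^{1/2}$. Then $\Tr H=0$ and
$\pm H\preceq S'^{1/2}ZS'^{1/2}$, so
\[
2\tau:=\|H\|_1\le\Tr S'Z\le\Tr SZ\le2 .
\]
It suffices to prove \eqref{eq:dec} with $S'$ in place of $S$.

\emph{Factorization.} Choose an orthonormal eigenbasis of $K$ in which at most
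one vector of each eigenspace is not orthogonal to $w$. Let $\gamma_i$ and
$\gamma'_j$ be the squared moduli of the coordinates of $w$. Since $H$ is
similar to $K+Kww^*$,
\[
\Phi(z):=\frac{\det(zI-H)}{\det(zI-K)}
=1-\sum_i\frac{\gamma_ix_i}{z-x_i}+\sum_j\frac{\gamma'_jy_j}{z+y_j}.
\]
At a positive pole, $\Phi$ tends to $+\infty$ from the left and to $-\infty$
from the right, and $\Phi(\pm\infty)=1$. So $\Phi$ has a zero between any two
consecutive positive poles and a zero beyond the largest. The mirror statement
holds on the negative axis. These zeros are as many as the poles, so there are
no others.

If $\gamma_i>0$, let $\lambda_i$ be the zero that follows $x_i$; otherwise let
$\lambda_i=x_i$. The $\lambda_i$ are the positive eigenvalues of $H$, so they
sum to $\tau$. By partial fractions,
\[
\Phi_+(z):=\prod_i\frac{z-\lambda_i}{z-x_i}=1-\sum_i\frac{r_i}{z-x_i},
\]
where $r_i=0$ if $\gamma_i=0$, and otherwise, by interlacing,
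\[
r_i=(\lambda_i-x_i)\prod_{k\ne i:\,\gamma_k>0}
\frac{x_i-\lambda_k}{x_i-x_k}>0 .
\]
The coefficient of $1/z$ at infinity gives $\sum_i(x_i+r_i)=\tau$. In the same
way, the negative zeros and poles form a factor
$\Phi_-(z)=1+\sum_jr'_j/(z+y_j)$ with $r'_j\ge0$ and $\sum_j(y_j+r'_j)=\tau$.
Comparing residues in $\Phi=\Phi_+\Phi_-$ yields
\begin{equation}\label{eq:res}
\gamma_ix_i=r_i+\sum_j\frac{r_ir'_j}{x_i+y_j},\qquad
\gamma'_jy_j=r'_j+\sum_i\frac{r_ir'_j}{x_i+y_j}.
\end{equation}

\emph{The weights.} Set $p_i=(x_i+r_i)/\tau$, $p'_j=(y_j+r'_j)/\tau$ and
\[
c_{ij}=\tau p_ip'_j(x_i+y_j)+r_ir'_j .
\]
By \eqref{eq:res}, the array $c_{ij}/(x_i+y_j)$ has row sums $(1+\gamma_i)x_i$
and column sums $(1+\gamma'_j)y_j$. Therefore
\[
\sum_{i,j}c_{ij}h[x_i,y_j]
=\sum_i(1+\gamma_i)h(x_i)+\sum_j(1+\gamma'_j)h(-y_j)=\Tr S'h(K).
\]
The same computation for the function $x^2$ completes \eqref{eq:dec}. Finally,
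$\tau\le1$ gives $0\le r_i\le p_i-x_i$ and
$0\le r'_j\le p'_j-y_j\le p'_j(1-y_j)$. Hence
$c_{ij}\le p'_j[p_i(x_i+y_j)+(p_i-x_i)(1-y_j)]$, which is \eqref{eq:cij}.
\end{proof}

\begin{lemma}\label{lem:key}
In the setting of Lemma~\ref{lem:dec}, suppose that $K\succeq-\nu I$ with
$0<\nu\le1$, and put $c=\Tr SK^2$. Then $c\le1+\nu$. If $c\ge1$ and
$0\le t<1/\nu$, then
\begin{equation}\label{eq:key}
\Tr SK^2(I+tK)^{-1}\le\frac{c}{\bigl(1+t(c-1)/\nu\bigr)(1-t\nu)} .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dec} to $h(x)=x^2/(1+tx)$, for which
$h[x,y]=(1+tx)^{-1}(1-ty)^{-1}$. Since $y_j\le\nu$,
\[
c_i:=\sum_jc_{ij}\le\bar c_i:=p_i-(1-p_i)x_i+\nu x_i
=p_i(x_i+\nu)+(1-\nu)(p_i-x_i).
\]
With $R=\sum_i(p_i-x_i)\ge0$ and $W=\sum_i(1-p_i)x_i\ge0$, this gives
\begin{equation}\label{eq:cbar}
c\le\bar c:=\sum_i\bar c_i=1+\nu-\nu R-W\le1+\nu .
\end{equation}
Let $A=\sum_ic_i/(x_i+\nu)$. Under the probabilities $c_i/(A(x_i+\nu))$, the
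$x_i$ have mean $\bar x=c/A-\nu$. The function $(x+\nu)/(1+tx)$ is concave on
$[0,\infty)$, so Jensen's inequality gives
\[
(1-t\nu)\Tr S\,h(K)\le\sum_i\frac{c_i}{1+tx_i}
\le A\,\frac{\bar x+\nu}{1+t\bar x}=\frac c{1+t\bar x}.
\]
It remains to show that $\bar x\ge(c-1)/\nu$, which is equivalent to
\begin{equation}\label{eq:goal}
\frac{1-\nu^2}c+\frac\nu A\ge1 .
\end{equation}
Put $\eta_i=(p_i-x_i)/(x_i+\nu)$ and $T=\sum_i\eta_i$. From $c_i\le\bar c_i$ we
get $A\le\bar A:=1+(1-\nu)T$. Multiply the identity
\[
1+\nu=(x_i+\nu)+R+\sum_{k\ne i}x_k
\]
by $\nu\eta_i$ and sum over $i$. Since $\nu\eta_i\le p_i$, we obtain
\[
\nu(1+\nu)T\le\nu R+\nu RT+W\le(\nu R+W)(1+T).
\]
By \eqref{eq:cbar}, this says that $\bar c\,(1+T)\le(1+\nu)\bar A$.
Consequently
\[
\frac{1-\nu^2}c+\frac\nu A\ge\frac{1-\nu^2}{\bar c}+\frac\nu{\bar A}
\ge\frac{(1-\nu)(1+T)+\nu}{\bar A}=1,
\]
which is \eqref{eq:goal}.
\end{proof}

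\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\Delta=\rho-\sigma$ and $L=\sigma^{-1/2}\Delta\sigma^{-1/2}$. Let $X$
be a random variable with $\E\,h(X)=\Tr\sigma h(L)$ for all $h$. Then
$X\ge-v$, $\E X=0$ and $\hD(\rho\|\sigma)=\E f(1+X)$. We use the familiar
representation (cf.\ \cite{NS})
\begin{equation}\label{eq:int}
f(1+x)=f'(1)\,x+\int_0^1\frac{x^2}{1+sx}\,d\mu(s),\qquad x\ge-1,
\end{equation}
where $d\mu(s)=(1-s)\,ds$. With $\chi_s=\E[X^2/(1+sX)]$, it gives
$\hD(\rho\|\sigma)=\int\chi_s\,d\mu(s)$ and $B(b)=\int k_s(b)\,d\mu(s)$, where
\begin{equation}\label{eq:ks}
k_s(b)=\frac{\delta^2(1/q+1/b)}{(1+su)(1-sv)}
=\frac{\delta^2/q+quv}{(1+su)(1-sv)},\qquad u=u(b).
\end{equation}
We claim that there is a single $b\in[b_0,1-q]$ with $\chi_s\le k_s(b)$ for all
$s\in(0,1)$. As in \cite{SV15}, the argument passes through the
$\chi^2$-divergence, here $\chi_0=\Tr\Delta^2\sigma^{-1}$.

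Suppose first that $\chi_0\le\delta^2/(q(1-q))$. In this case a standard
two-point moment bound (cf.\ \cite{Ben}) suffices. By the Cauchy--Schwarz
inequality,
\[
v-s(1-sv)\chi_s=\E\,\frac{X+v}{1+sX}
\ge\frac{(\E[X+v])^2}{\E[(X+v)(1+sX)]}=\frac{v^2}{v+s\chi_0}.
\]
Hence $\chi_s\le\chi_0/[(1+s\chi_0/v)(1-sv)]$. The right side increases with
$\chi_0$, so it is at most $k_s(1-q)$.

Otherwise $\chi_0=\delta^2(1/q+1/b)$ for some $b\in(0,1-q)$. In an eigenbasis
of $\sigma$, the diagonal entries of $\Delta^2$ lie in $[0,\delta^2]$ and sum
to at most $2\delta^2$. Thus $\chi_0\le\delta^2(1/q+1/q')$, that is, $b\ge q'$.
Apply Lemma~\ref{lem:key} with
\[
S=\sigma/q,\qquad K=qL/\delta,\qquad\nu=qv/\delta,\qquad t=s\delta/q .
\]
Here $c=q\chi_0/\delta^2=1+q/b$, so $c\le1+\nu$ means $b\ge\delta/v$. Moreover
$t\nu=sv$ and $t(c-1)/\nu=su(b)$, so \eqref{eq:key} reads $\chi_s\le k_s(b)$.
This proves the claim, and therefore
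\begin{equation}\label{eq:someb}
\hD(\rho\|\sigma)\le B(b)\quad\text{for some }b\in[b_0,1-q].
\end{equation}

By \eqref{eq:ks}, $B=(\delta^2/q+quv)J(u)$ with
$J(u)=\int(1+su)^{-1}(1-sv)^{-1}d\mu(s)$. The Cauchy--Schwarz inequality gives
$2J'^2\le JJ''$, so $1/J$ is concave. For $\ell>0$, the condition $B\le\ell$
reads $\delta^2/q+quv\le\ell/J(u)$. It thus defines an interval of values of
$u$, and hence of $b$. So $B$ is quasi-convex: on a compact interval it is
largest at an endpoint. Together with \eqref{eq:someb} and
$\delta/v\le b_0\le1-q$, this proves \eqref{eq:main1} and \eqref{eq:main2}.

(b) For $b\in[\delta/v,1-q]$, let
\[
Q_b=\Bigl(\frac{(q+b)v}{u+v},\ \frac{(q+b)u}{u+v},\ 1-q-b\Bigr),
\]
and let $P_b$ have likelihood ratios $(1+u,1-v,1)$ with respect to $Q_b$; a
letter of mass zero is omitted. Then $D(P_b\|Q_b)=B(b)$ and
$\chi^2(P_b\|Q_b)=\delta^2/q+\delta^2/b$. Also
$\frac12|P_b-Q_b|=(\delta^2/q+quv)/(u+v)\ge\delta$, because
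$(\delta-qu)(\delta-qv)\ge0$. The proof of \cite[Theorem~1]{SV15} uses the
inequality
\[
D(P\|Q)\le\log\bigl(1+\chi^2(P\|Q)\bigr)-\beta_2D(Q\|P),
\]
in which the last term is omitted if $\beta_2=0$. Applying it and Pinsker's
inequality to $(P_b,Q_b)$ gives
\[
B(b)\le\log\Bigl(1+\frac{\delta^2}q+\frac{\delta^2}b\Bigr)-2\beta_2\delta^2 .
\]
This is strict if $\beta_2>0$, since Pinsker's inequality is strict for
distinct distributions. As $b\ge\delta/v\ge q$, the value $B(b)$ is strictly
below the right side of \eqref{eq:SV} unless $\beta_2=0$ and $b=\delta=q$. In
that case the two quantities are $2q\log2$ and $\log(1+2q)$, and the first is
smaller unless $q=\frac12$.

(c) If $\delta/v\le1-2q$, the distributions
\begin{equation}\label{eq:tern}
Q=\Bigl(q,\ \frac\delta v,\ 1-q-\frac\delta v\Bigr),\qquad
P=Q+(\delta,-\delta,0)
\end{equation}
have the required parameters, and $D(P\|Q)=B(\delta/v)$. It remains to attain
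$B(1-q)$, which we do throughout the range \eqref{eq:range}. Take
\begin{equation}\label{eq:qubit}
\sigma=\begin{pmatrix}q&0\\0&1-q\end{pmatrix},\qquad
\rho=\sigma+\delta\begin{pmatrix}\cos\theta&\sin\theta\\
\sin\theta&-\cos\theta\end{pmatrix}.
\end{equation}
Then $\|\rho-\sigma\|_1=2\delta$ and $\det L=-\delta^2/(q(1-q))$. As $\theta$
goes from $0$ to $\pi$, the negative eigenvalue of $L$ moves continuously from
$-\delta/(1-q)$ to $-\delta/q$, so it equals $-v$ for some $\theta$. For this
$\theta$ we have $\rho\succeq0$ and $\beta_2=1-v$, and the other eigenvalue of
$L$ is $u=\delta^2/(q(1-q)v)$. Since $\E X=0$, the values $u$ and $-v$ have
probabilities $v/(u+v)$ and $u/(u+v)$. Hence $\hD(\rho\|\sigma)=B(1-q)$.
\end{proof}

\begin{remark}
When $1-2q<\delta/v<1-q$ and $B(\delta/v)>B(1-q)$, the bound \eqref{eq:main2}
holds but is not claimed to be optimal. For distributions and for Umegaki's
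relative entropy, the term $B(1-q)$ in \eqref{eq:main2} can be dropped, by
\eqref{eq:known} and \cite{HT}. For these two, the gain of
Theorem~\ref{thm:main} over \eqref{eq:known} comes from $q'$ in
\eqref{eq:main1}.
\end{remark}

\begin{example}\label{ex}
Let $q=0.01$ and $\beta_2=0$. For $\delta=0.1$, the right sides of
\eqref{eq:SV} and \eqref{eq:known} are about $1.099$ and $0.264$, while the
exact maximum of $\hD$ is $B(1-q)\approx0.698$. For $\delta=0.01$ and
$Q=(0.01,0.49,0.5)$, they are about $0.0198$ and $0.0139$, while
\eqref{eq:main1} gives about $0.0101$ and is attained by $P=(0,0.5,0.5)$.
\end{example}

\subsection{The Exact Maximum for Distributions on a Finite Set}

For distributions, the interval $1-2q<\delta/v\le1-q$ can also be settled. We
assume $q\le\frac13$, which holds whenever $|\mathcal A|\ge3$. Define
\[
C(m)=m\,f\Bigl(1+\frac\delta m\Bigr)+(1-m-q)f(1-v)
+q\,f\Bigl(1-v+\frac{v(1-m)-\delta}q\Bigr).
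\]

\begin{theorem}\label{thm:cl}
Let $q\in(0,\frac13]$, $v\in(0,1]$ and $\delta$ satisfy \eqref{eq:range}, and
put $m_0=\min\{1-\delta/v,\,1-2q\}$. Over all pairs of distributions on finite
sets with parameters $q$, $\delta$ and $\beta_2=1-v$,
\[
\max D(P\|Q)=\begin{cases}B(\delta/v),&\delta/v\le1-2q,\\
\max\{C(q),C(m_0)\},&\delta/v>1-2q.\end{cases}
\]
For $1-2q<\delta/v<1-q$, this is strictly smaller than the right side of
\eqref{eq:known}.
\end{theorem}

\begin{proof}
The first case is the earlier bound \eqref{eq:known} together with
\eqref{eq:tern}. Assume $\delta/v>1-2q$, and let $\mathcal N=\{a:P(a)<Q(a)\}$.
Since $\delta\le vQ(\mathcal N)$, the complement of $\mathcal N$ has $Q$-mass
$m\le1-\delta/v<2q$. It is therefore a single letter, of $P$-mass $m+\delta$.
If $|\mathcal N|\ge2$, then $m\le1-2q$. If $|\mathcal N|=1$, then
$Q(\mathcal N)>1-2q\ge q$ forces $m=q$. So $q\le m\le m_0$.

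The numbers $\epsilon_a=P(a)-\beta_2Q(a)$, $a\in\mathcal N$, are nonnegative
and sum to $\epsilon=v(1-m)-\delta\in[0,vq)$. If $\epsilon>0$, convexity of $f$
and $\epsilon_a/Q(a)\le\epsilon/q$ give
\[
Q(a)\Bigl[f\Bigl(\beta_2+\frac{\epsilon_a}{Q(a)}\Bigr)-f(\beta_2)\Bigr]
\le\frac{q\,\epsilon_a}\epsilon
\Bigl[f\Bigl(\beta_2+\frac\epsilon q\Bigr)-f(\beta_2)\Bigr].
\]
Summing over $\mathcal N$ yields $D(P\|Q)\le C(m)$; if $\epsilon=0$, this holds
with equality. The function $C$ is convex, so $C(m)\le\max\{C(q),C(m_0)\}$.
Conversely, for each $m\in[q,m_0]$, the pair
\[
Q=(m,\ 1-m-q,\ q),\qquad
P=\bigl(m+\delta,\ \beta_2(1-m-q),\ \beta_2q+\epsilon\bigr)
\]
has the required parameters and attains $C(m)$.

Replacing $f$ by its chords on $[\beta_2,1]$ and $[1,1+\delta/q]$ turns
$D(P\|Q)$ into the right side of \eqref{eq:known}. For the last pair, strict
convexity makes this a strict increase unless $m=q$ and $\epsilon=0$, which
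requires $\delta/v=1-q$.
\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{sec:app}

\subsection{The Best Constant for a Fixed Reference}

Ordentlich and Weinberger \cite{OW} determined the infimum of
$D(P\|Q)/|P-Q|^2$ over $P$, for each $Q$. The supremum turns out to depend only
on the two smallest masses. For $0<t\le q$, let
\[
\Lambda(t)=(q-t)\log\Bigl(1-\frac tq\Bigr)+(q'+t)\log\Bigl(1+\frac t{q'}\Bigr).
\]

\begin{theorem}\label{thm:fixed}
Fix a density matrix $\sigma\succ0$ of dimension $n\ge2$, and let $\mathbb D$
be any quantum relative entropy. Then
\begin{align}
\max_{\rho:\ \|\rho-\sigma\|_1=2\delta}\mathbb D(\rho\|\sigma)
&=\Lambda(\delta),&&0<\delta\le q,\label{eq:f1}\\
\max_{\rho:\ \beta_2=1-v}\frac{\mathbb D(\rho\|\sigma)}{\|\rho-\sigma\|_1^2}
&=\frac{\Lambda(qv)}{4q^2v^2},&&0<v\le1,\label{eq:f2}\\
\max_{\rho\ne\sigma}\frac{\mathbb D(\rho\|\sigma)}{\|\rho-\sigma\|_1^2}
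&=\frac{q+q'}{4q^2}\log\Bigl(1+\frac q{q'}\Bigr).\label{eq:f3}
\end{align}
The same formulas hold for $D(P\|Q)$, with $Q$ fixed and strictly positive.
\end{theorem}

\begin{proof}
Let $v$ be admissible and put $t=qv\le\delta$. The number $b$ in
\eqref{eq:someb} satisfies $b\ge q'$ and $u(b)\ge t/b$. By \eqref{eq:ks},
\[
\frac{k_s(b)}{\delta^2}\le\frac{1/q+1/b}{(1+st/b)(1-st/q)}
=\frac1{q-st}+\frac1{b+st}\le\frac1{q-st}+\frac1{q'+st}.
\]
By \eqref{eq:int}, the last expression has $\mu$-integral $\Lambda(t)/t^2$.
Hence $\mathbb D\le\hD\le\delta^2\Lambda(t)/t^2$. The choices $v=\delta/q$ and
$v=1-\beta_2$ give the upper bounds in \eqref{eq:f1} and \eqref{eq:f2}. Since
$q\le q'$, the integrand is nondecreasing in $t$. So
$\Lambda(t)/t^2\le\Lambda(q)/q^2$, which gives the upper bound in
\eqref{eq:f3}.

For equality, diagonalize $\sigma$ and move mass $t$ from the entry $q$ to the
entry $q'$. The resulting diagonal pair has $\delta=t$, $\beta_2=1-t/q$ and
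relative entropy $\Lambda(t)$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:f3} lies in $\bigl(\frac1{4q},\frac{\log2}{2q}\bigr]$,
compared with $\frac1q$ in \cite{CT} and $\frac1{2q}$ in \cite{SV15}. The upper
endpoint, which is the constant that follows from \cite[Corollary~1]{AE}, is
reached only if $q'=q$. Formula \eqref{eq:f2} is the optimal form of
\cite[Remark~1]{SV15}. On a binary alphabet, where
$\chi^2(P\|Q)=\delta^2/(q(1-q))$, formula \eqref{eq:f3} reduces to the known
best constant between $D$ and $\chi^2$; see, e.g., \cite[Theorem~1.47]{Price}.
\end{remark}

\subsection{A Bound in Terms of $\delta$ and $q$ Alone}

The next result is the counterpart for $\hD$ of \cite[Corollary~1]{AE}.

\begin{corollary}
If $\rho\ne\sigma$ and $\sigma\succ0$, then
\[
\hD(\rho\|\sigma)\le\begin{cases}
(q+\delta)\log\bigl(1+\frac\delta q\bigr)
+(q-\delta)\log\bigl(1-\frac\delta q\bigr),&\delta\le q,\\[4pt]
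\max\Bigl\{(q+\delta)\log\bigl(1+\frac\delta q\bigr),\
\log\bigl(1+\frac{\delta^2}{q(1-q)}\bigr)\Bigr\},&\delta>q .
\end{cases}
\]
For $0<q\le1/(1+e)$ and every $\delta\in(0,1-q]$, equality holds for some pair
of dimension at most three.
\end{corollary}

\begin{proof}
Take $v=\min\{1,\delta/q\}$ in \eqref{eq:main2}. If $\delta\le q$, then
$B(b)=qf(1-\delta/q)+bf(1+\delta/b)$ decreases in $b$, and the bound is $B(q)$.
If $\delta>q$, then $B(b)=(q+b)\log(1+\delta^2/(qb))$, which gives the second
line.

Let $q\le1/(1+e)$. By Theorem~\ref{thm:main}(c), only the case
$1-2q<\delta/v<1-q$ needs attention. There $\delta/v>(e-1)q>q$, so $v=1$ and
$B'(\delta)=\log(1+\delta/q)-1>0$. Quasi-convexity then forces
$B(1-q)>B(\delta)$, and Theorem~\ref{thm:main}(c) applies again.
\end{proof}

\section{Extension of Theorem~\ref{thm:main} to R\'enyi Divergences}
\label{sec:Renyi}

\begin{definition}
Let $\alpha\in(0,1)\cup(1,\infty)$. A \emph{quantum R\'enyi divergence}
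$\mathbb D_\alpha$ is a functional that equals
$\frac1{\alpha-1}\log\sum_aP(a)^\alpha Q(a)^{1-\alpha}$ on commuting pairs and
does not increase under quantum channels. We also set
\[
\hD_\alpha(\rho\|\sigma)=\frac1{\alpha-1}
\log\Tr\sigma(\sigma^{-1/2}\rho\,\sigma^{-1/2})^\alpha .
\]
\end{definition}

The pair $(\rho,\sigma)$ is the image under a channel of a classical pair
$(P,Q)$ whose likelihood ratio is distributed, under $Q$, as $1+X$
(\cite{Mat}, \cite[proof of Theorem~1]{LBR}). Hence
$\mathbb D_\alpha\le\hD_\alpha$. For $\alpha\le2$, $\hD_\alpha$ is itself a
quantum R\'enyi divergence \cite{Mat}.

Let $B_\alpha$ be given by \eqref{eq:B} with $f$ replaced by
$f_\alpha(t)=(t^\alpha-1)/(\alpha-1)$. For $b\in[\delta/v,1-q]$, put
\[
R_\alpha(b)=\frac1{\alpha-1}\log\bigl(1+(\alpha-1)B_\alpha(b)\bigr).
\]
This is the R\'enyi divergence of the pair $(P_b,Q_b)$ used in the proof of
Theorem~\ref{thm:main}(b).

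\begin{theorem}\label{thm:Renyi}
Let $\rho,\sigma,v,b_0$ be as in Theorem~\ref{thm:main}(a). If
$\alpha\in(0,1)\cup(1,2)$, then
\begin{equation}\label{eq:R1}
\hD_\alpha(\rho\|\sigma)\le\max\{R_\alpha(b_0),R_\alpha(1-q)\}
\le\max\{R_\alpha(\delta/v),R_\alpha(1-q)\}.
\end{equation}
If $\alpha\in[2,\infty)$, then
\begin{equation}\label{eq:R2}
\hD_\alpha(\rho\|\sigma)\le R_\alpha(\delta/v).
\end{equation}
When $\delta/v\le1-2q$, the rightmost sides of \eqref{eq:R1} and \eqref{eq:R2}
are attained by pairs with parameters $q$, $\delta$ and $\beta_2=1-v$. For
\eqref{eq:R2} the pair can be taken diagonal.
\end{theorem}

\begin{proof}
The divergence $\hD_\alpha$ is the same increasing function of
$\E f_\alpha(1+X)$ as $R_\alpha$ is of $B_\alpha$. So it suffices to bound this
expectation.

Let $\alpha<2$. The positive measure
\[
d\mu_\alpha(s)=\frac{\sin\pi\alpha}{\pi(1-\alpha)}\,
s^{1-\alpha}(1-s)^\alpha\,ds
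\]
on $(0,1)$ has $k$th moment $(-1)^k\binom\alpha{k+2}/(\alpha-1)$, by the beta
integral. Hence \eqref{eq:int} holds for $(f_\alpha,\mu_\alpha)$: for $|x|<1$
by power series, for $x>-1$ by analyticity, and at $x=-1$ by monotone
convergence. In particular $\int(1-s)^{-1}d\mu_\alpha(s)<\infty$. The proof of
Theorem~\ref{thm:main}(a) uses nothing else about $f$, so \eqref{eq:R1}
follows.

Let $\alpha\ge2$. Apply Lemma~\ref{lem:dec} with $S=\sigma/q$, $K=qL/\delta$
and $h(x)=f_\alpha(1+\delta x/q)$. Both $h$ and $h'$ are convex, so $h[x,y]$ is
nonnegative and nondecreasing in $x$, and $h(-y)/y$ is nondecreasing in $y$. We
have $x_i\le p_i\le1$ and $y_j\le\nu=qv/\delta$, and \eqref{eq:cij} gives
$c_{ij}\le p_ip'_j(1+y_j)$. Therefore
\[
\E f_\alpha(1+X)=q\sum_{i,j}c_{ij}h[x_i,y_j]
\le q\sum_jp'_j(1+y_j)\,h[1,y_j]
\le q\Bigl(h(1)+\frac{h(-\nu)}\nu\Bigr)=B_\alpha(\delta/v).
\]
Finally, the pairs \eqref{eq:tern} and \eqref{eq:qubit} attain
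$R_\alpha(\delta/v)$ and $R_\alpha(1-q)$, respectively.
\end{proof}

\begin{remark}
For $\alpha\ge2$ and $\delta/v\le1-2q$, all quantum R\'enyi divergences,
including the sandwiched one \cite{FL}, thus have the same maximum given
$(q,\delta,\beta_2)$. The threshold $2$ cannot be lowered. Take $v=1$, fix
$\delta\in(0,1)$ and let $q\to0$. For every $\alpha$,
\[
R_\alpha(1-q)=\log\Bigl(1+\frac{\delta^2}{q(1-q)}\Bigr)
=\log\frac1q+2\log\delta+o(1).
\]
By \cite[Theorem~1]{Bin}, classical pairs have divergence at most
$R_\alpha(\delta)$. This stays bounded if $\alpha<1$, and it equals
$\log\frac1q+\frac\alpha{\alpha-1}\log\delta+o(1)$ if $\alpha>1$. So it is
eventually smaller than $R_\alpha(1-q)$ whenever $\alpha<2$.
\end{remark}

\section{Summary}

The inequality \eqref{eq:SV} holds in the stronger form
\eqref{eq:main1}--\eqref{eq:main2} for every quantum relative entropy, in
finite dimension and with a positive definite reference. Among bounds in
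$(q,\delta,\beta_2)$ valid in this generality, \eqref{eq:main2} cannot be
improved when $\delta\le(1-2q)(1-\beta_2)$, or when its second term is the
larger one. The maximum of $\hD$ in the remaining cases is left open. For
distributions with $q\le\frac13$, the maximum is given at all distances by
Theorem~\ref{thm:cl}. The second smallest eigenvalue determines the best
quadratic constant for each fixed reference, and the method carries over to
R\'enyi divergences of finite positive order.

\begin{thebibliography}{99}

\bibitem{AE} K. M. R. Audenaert and J. Eisert, ``Continuity bounds on the
quantum relative entropy -- II,'' \emph{J. Math. Phys.}, vol.~52, 112201, 2011.

\bibitem{Bar} A. I. Barvinok, ``Problems of distance geometry and convex
properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13,
pp.~189--202, 1995.

\bibitem{BS} V. P. Belavkin and P. Staszewski, ``$C^*$-algebraic generalization
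of relative entropy and entropy,'' \emph{Ann. Inst. H. Poincar\'e A}, vol.~37,
pp.~51--58, 1982.

\bibitem{Ben} G. Bennett, ``Probability inequalities for the sum of independent
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~57, pp.~33--45, 1962.

\bibitem{Bin} O. Binette, ``A note on reverse Pinsker inequalities,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, pp.~4094--4096, 2019.

\bibitem{BCGP} A. Bluhm, \'A. Capel, P. Gondolf and A. P\'erez-Hern\'andez,
``Continuity of quantum entropic quantities via almost convexity,''
arXiv:2208.00922.

\bibitem{CC} \'A. Capel and P. Costa Rico, ``Geodesic quantum
$f$-divergences,'' arXiv:2608.15833.

\bibitem{CT} I. Csisz\'ar and Z. Talata, ``Context tree estimation for not
necessarily finite memory processes, via BIC and MDL,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, pp.~1007--1016, 2006.

\bibitem{FL} R. L. Frank and E. H. Lieb, ``Monotonicity of a relative R\'enyi
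entropy,'' \emph{J. Math. Phys.}, vol.~54, 122201, 2013.

\bibitem{Gol} G. H. Golub, ``Some modified matrix eigenvalue problems,''
\emph{SIAM Rev.}, vol.~15, pp.~318--334, 1973.

\bibitem{HT} C. Hirche and M. Tomamichel, ``Quantum R\'enyi and
$f$-divergences from integral representations,'' \emph{Commun. Math. Phys.},
vol.~405, 2024; arXiv:2306.12343.

\bibitem{LBR} D. Lanier, J. B\'eguinot and O. Rioul, ``From classical to
quantum: explicit classical distributions achieving maximal quantum
$f$-divergence,'' arXiv:2501.14340.

\bibitem{Mat} K. Matsumoto, ``A new quantum version of $f$-divergence,'' in
\emph{Reality and Measurement in Algebraic Quantum Theory}, Springer, 2018,
pp.~229--273.

\bibitem{NS} T. Nishiyama and I. Sason, ``On relations between the relative
entropy and $\chi^2$-divergence, generalizations and applications,''
\emph{Entropy}, vol.~22, 563, 2020.

\bibitem{OW} E. Ordentlich and M. J. Weinberger, ``A distribution dependent
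refinement of Pinsker's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
pp.~1836--1840, 2005.

\bibitem{Pat} G. Pataki, ``On the rank of extreme matrices in semidefinite
programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper.
Res.}, vol.~23, pp.~339--358, 1998.

\bibitem{SV15} I. Sason and S. Verd\'u, ``Upper bounds on the relative entropy
and R\'enyi divergence as a function of total variation distance for finite
alphabets,'' in \emph{Proc. IEEE Information Theory Workshop}, 2015,
pp.~214--218; arXiv:1503.03417.

\bibitem{SV16} I. Sason and S. Verd\'u, ``$f$-divergence inequalities,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~5973--6006, 2016.

\bibitem{Price} ``The price of being right: a quantitative theory of the limits
of market efficiency,'' arXiv:2612.40434.

\end{thebibliography}

\end{document}
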